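\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{class}}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\fD}{f_{D,\boldsymbol\lambda,\boldsymbol\gamma}}
\newcommand{\fDc}{\widehat f_{D,\boldsymbol\lambda,\boldsymbol\gamma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

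\title{Exact Classification Rates for Localized SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized support vector machine trains a separate SVM on every cell of a partition of the input space. For Gaussian kernels and the hinge loss we determine the worst-case learning rate of this method under the margin conditions of Blaschzyk and Steinwart, up to logarithmic factors and as a function of the cell radius. Our upper bounds improve the known exponents for localized and for global SVMs on large ranges of the margin parameters. They show that localization pays off even if the distance to the decision boundary does not control the noise. The matching lower bounds hold simultaneously for all kernel widths and regularization parameters. They also show that the previously stated rate cannot hold in one range of parameters. For partitions with $K$ cell sizes we again find the exact exponent. Its distance to the minimax exponent is at most of order $d^{-K}$, and for finite $K$ it vanishes only if the global SVM is already minimax optimal. A training validation procedure attains the upper bounds adaptively.
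\end{abstract}

\section{Introduction}

Training a support vector machine (SVM) takes time and memory that grow at least quadratically with the sample size. Localized SVMs reduce this cost by cutting the input space into cells and training one SVM per cell, each with its own kernel width and regularization parameter. \citet{MeSt16} proved essentially optimal rates for this method in least squares regression, \citet{ThBlMeSt17} treated classification, and \citet{HaSt22} studied partitions that adapt to the intrinsic dimension of the data. General consistency results are given by \citet{Ko24}.

Rates in classification are usually derived under margin conditions. The noise exponent $q$ of \citet{MaTs99} limits the mass of the points whose labels are almost random. The margin-noise exponent $\beta$, see \citet{StSc07} and \citet[Chap.~8]{StCh08}, limits what can be lost close to the decision boundary. Under these two conditions, and with $\rho_0:=\beta/(q+1)$, global Gaussian SVMs on $\R^d$ learn essentially with rate $n^{-\beta/(\beta+\rho_0+d)}$, see \citet[(8.18)]{StCh08}. \citet{HaSt21} replaced $d$ by the box-counting dimension of the support. \citet{BlSt18} added a rectifiable decision boundary and a lower control condition with exponent $\zeta$, which confines strong noise to the vicinity of the boundary, and they analyzed the histogram rule separately near the boundary and far from it. The work closest to ours is \citet{BlSt19}, where this splitting technique is applied to localized SVMs. Its main theorem states that cells of radius $n^{-\nu}$ multiply the above exponent by $1+\nu$, for $\nu$ up to a threshold. We are not aware of a lower bound for localized SVMs under these conditions.

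In this paper we determine the exact exponent. We also allow partitions with $K$ different cell sizes, so that $K=1$ is the usual localized SVM and $K=0$ stands for the global SVM. For instance, let $\zeta\in[1,\infty]$, where $\zeta=\infty$ means that no lower control is assumed. Then the worst-case rate for the best cell sizes is, up to logarithmic factors,
\[
n^{-\frac{\beta}{\beta+\rho+d-1+\chi_K}},\qquad \rho=\min\{\zeta,\rho_0\},\qquad \chi_K=\frac{1-\rho/\zeta}{1+d+\dots+d^K},
\]
whereas the minimax rate corresponds to $\chi_K=0$. For $K=1$ our exponent is larger than that of \citet{BlSt19} on several ranges of parameters. On another range it is smaller, and there their theorem does not hold, as we also show by an explicit distribution. With about $\ln\ln n$ cell sizes we reach the minimax exponent for all parameters, and hence at least the exponent stated by them.

For the upper bounds we refine the splitting technique to dyadic shells around the decision boundary. The shells cut through the cells, so that a single SVM profits from a different variance bound on each shell. The main new ingredient is the lower bound. It rests on a dichotomy that holds for every kernel width and every regularization parameter: a Gaussian SVM either follows the label noise at isolated points, or it fails to resolve the decision boundary.

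Section~\ref{sec:pre} fixes the notation and the assumptions. Section~\ref{sec:rates} contains the main results, and Section~\ref{sec:comp} compares them with earlier rates. The proofs are in Section~\ref{sec:proofs}. Two appendices collect facts on margin conditions and technical lemmata.

\section{Preliminaries}\label{sec:pre}

Let $d\ge2$, let $B$ be the closed Euclidean unit ball of $\R^d$, and let $D=((x_1,y_1),\dots,(x_n,y_n))$, $n\ge3$, be drawn independently from a distribution $P$ on $B\times\{-1,1\}$. We write $X:=\supp P_X$ and $\ell:=\lceil\ln n\rceil$. We fix a version $\eta$ of $P(y=1|x)$ and put $f^*:=\sign(2\eta-1)$, where $\sign0:=1$.

Let $L(y,t):=\max\{0,1-yt\}$ be the hinge loss and let $\widehat f$ denote $f$ clipped to $[-1,1]$. Clipping does not increase the loss. If $|f|\le1$, then $L(y,f(x))-L(y,f^*(x))=y(f^*(x)-f(x))$, so that the excess hinge risk and its empirical version are
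\[
\Ex(f)=\int|f-f^*|\,|2\eta-1|\,dP_X,\qquad \Ex_D(f)=\frac1n\sum_{i=1}^ny_i\bigl(f^*(x_i)-f(x_i)\bigr).
\]
We write $\Ex_U(f)$ if the integral is taken over $U$ only. The excess classification risk of any $f$ satisfies
\[
\Ec(f)=\int_{\{\sign f\ne f^*\}}|2\eta-1|\,dP_X\le\Ex(\widehat f).
\]
We prove upper bounds for $\Ex(\widehat f)$ and lower bounds for $\Ec(f)$. Hence all results hold for both risks.

\begin{itemize}
\item[\textbf{(H)}] $H_\gamma$ is the RKHS over $\R^d$ of the kernel $k_\gamma(x,x')=\exp(-\gamma^{-2}|x-x'|^2)$. The SVM on a cell $A\subset B$ with parameters $\lb,\gamma>0$ is the minimizer over $f\in H_\gamma$ of
\[
\lb\|f\|_{H_\gamma}^2+\frac1n\sum_{i:\,x_i\in A}L(y_i,f(x_i)).
\]
Given a partition of $B$ and parameters $\lb_A,\gamma_A$ for each cell $A$, the localized SVM $\fD$ equals on each cell the SVM on that cell.
\end{itemize}
By the representer theorem one gets the same predictor from the RKHSs over the cells. Comparison with $f=0$ shows that every SVM satisfies $\lb\|f\|^2_{H_\gamma}\le1$.

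\begin{itemize}
\item[\textbf{(A)}] $\cA_1,\dots,\cA_K$ are measurable partitions of $B$, each refining the preceding one, and $1\ge r_1\ge\dots\ge r_K>0$. The cells of $\cA_k$ have diameter at most $2r_k$, and every ball of radius $r_k$ meets at most $c_A$ of them.
\end{itemize}
We assume \textbf{(H)} and \textbf{(A)} throughout. The cells of $\cA_k$ are said to have \emph{level} $k$. A \emph{graded partition} is a partition of $B$ into cells taken from $\cA_1,\dots,\cA_K$. For $K=1$ the only graded partition is $\cA_1$. This case contains the partitions of \citet{BlSt19}, with $c_A=9^d$, and the global SVM, with $\cA_1=\{B\}$ and $r_1=1$. For arbitrary radii, dyadic cubes of suitable sizes satisfy \textbf{(A)} with $c_A$ depending only on $d$.

Let $X_1,X_{-1},X_0$ be the subsets of $X$ on which $\eta>1/2$, $\eta<1/2$, $\eta=1/2$. The distance to the decision boundary is $\Delta(x):=\dist(x,X_{\mp1})$ for $x\in X_{\pm1}$, and $\Delta:=0$ on $X_0$. A cell $A$ is \emph{mixed} if both $A\cap X_1$ and $A\cap X_{-1}$ have positive probability. For $\beta\in(0,\infty)$, $q,\zeta\in[0,\infty]$ and $c_*\ge1$ we consider the conditions
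\begin{align}
\int_{\{\Delta<t\}}|2\eta-1|\,dP_X&\le(c_*t)^\beta&&\text{for all }t>0,\tag{MNE}\\
P_X(|2\eta-1|<t)&\le(c_*t)^q&&\text{for all }t>0,\tag{NE}\\
\Delta^\zeta&\le c_*|2\eta-1|&&P_X\text{-almost surely}.\tag{LC}
\end{align}
For $\zeta=\infty$ condition (LC) is not imposed, and we put $t^\zeta:=0$ for $t\le 1$. Our geometric assumption is the following.
\begin{itemize}
\item[\textbf{(G$'$)}] For every $t\in(0,1]$ the set $\{\Delta\le t\}$ is covered by at most $c_*t^{1-d}$ balls of radius $t$.
\end{itemize}
\citet{BlSt19} assume \textbf{(G)}: the set $X_0$ is the relative boundary of both $X_1$ and $X_{-1}$, is a Lipschitz image of a bounded subset of $\R^{d-1}$, and has positive $(d-1)$-dimensional Hausdorff measure. They use it to count the cells on which $\Delta$ is small, and \textbf{(G$'$)} states this count directly. It follows from \textbf{(G)} for convex $X$, see Lemma~\ref{lem:G}. For general $X$ it has to be assumed, since the two classes can come close to each other across a gap in $X$.

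Let $\cP$ be the set of all $P$ that satisfy (MNE), (NE), (LC), \textbf{(G$'$)} and $P_X(X_0)=0$. The last requirement is automatic for $q>0$. For $q=0$ we use it only if $\zeta<\beta$, so it can be avoided by enlarging $\zeta$. No density is assumed.

We fix $\sigma\ge1$. The letters $c,C$ denote positive constants that depend only on $d,\beta,q,\zeta,c_*,c_A,\sigma$. In lower bounds they, and the meaning of ``sufficiently large $n$'', may also depend on $K$ and on the exponents of the radii. In lower bounds we also assume that $c_*$ exceeds a constant depending only on $d,\beta,q,\zeta$.

\section{Classification Rates}

\subsection{Learning Rates for Localized SVMs}\label{sec:rates}

Our rates are expressed through
\[
\rho:=\min\Bigl\{\zeta,\frac\beta{q+1}\Bigr\},\qquad g:=1-\frac{\rho}{\max\{1,\zeta\}},\qquad \omega:=\rho-1+g,\qquad \xi:=\max\{0,1-\zeta\}.
\]
Note that $0\le\xi\le g\le1$, that $\omega=0$ for $\zeta\le1$, and that $g=0$ if and only if $1\le\zeta\le\beta/(q+1)$. The main result gives the rate of the usual localized SVM as a function of the cell radius.

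\begin{theorem}\label{thm:main}
Let $K=1$ and $r_1=n^{-\nu}$ with $0\le\nu<1/d$. Define $h_n:=n^{-a(\nu)}$, where
\[
a(\nu):=\min\left\{\frac{1-\nu d}{\beta+\omega},\ \max\Bigl\{\frac{1+\nu}{\beta+d+\rho},\ \frac{1+\nu\xi}{\beta+d+\omega}\Bigr\}\right\}.
\]
\begin{itemize}
\item[i)] Let $P\in\cP$. Choose $\lb_A=n^{-\sigma}$ on all cells, $\gamma_A=\min\{h_n,r_1\}$ on mixed cells, and $\gamma_A=r_1$ on the other cells. Then, for all $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\[
\Ex(\fDc)\le C\tau\,\ell^{d+2}\,n^{-\beta a(\nu)}.
\]
\item[ii)] For all sufficiently large $n$ and every partition satisfying \textbf{(A)} there is a $P\in\cP$, which also satisfies $X=B$ and \textbf{(G)}, such that with probability at least $10^{-3}$
\[
\inf_{\boldsymbol\lambda,\boldsymbol\gamma}\Ec(\fD)\ge c\,\ell^{-10\beta-2}\,n^{-\beta a(\nu)}.
\]
The infimum runs over all choices of $\lb_A,\gamma_A\in(0,\infty)$ on all cells.
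\end{itemize}
\end{theorem}

Since the infimum is taken after the sample is drawn, part ii) covers every method of selecting the parameters, including methods that know $P$.

\begin{remark}\label{rem:best}
For $\nu=0$ we obtain the exact rate $n^{-\beta/(\beta+d+\omega)}$ of the global SVM. By Theorem~\ref{thm:graded} below, the best $\nu$ gives the rate $n^{-\beta/(\beta+\rho+d-1+\chi_1)}$ with
\begin{equation}\label{eq:chi1}
\chi_1=\min\Bigl\{\frac g{d+1},\ g-\frac{d\xi}{d+\xi}\Bigr\}.
\end{equation}
Without lower control we have $g=1$, and localization still reduces the denominator by $d/(d+1)$. If $g=0$, the rate is $n^{-\beta/(\beta+\zeta+d-1)}$ for all $0\le\nu\le1/(\beta+\zeta+d-1)$. In this case localization saves computation but does not change the rate.
\end{remark}

\begin{remark}
The bounds differ by a power of $\ln n$, which we have not optimized. The radii are fixed before $P$ is chosen. The distributions in ii) have atoms, and we make no claim of sharpness under additional density assumptions.
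\end{remark}

We next motivate the quantity behind these exponents. Suppose that we aim at an excess risk $h^\beta$. A region on which the predictor takes an independent vote, and on which $|2\eta-1|\approx\e$, contributes up to $1/(n\e)$ to the excess risk. Within distance $t$ of the boundary there are about $ts^{-d}$ regions of size $s$. At distance $t$, levels $\e\ll t^\zeta$ are excluded by (LC), and levels $\e\ll h^\rho$ are harmless. This suggests defining, for $h\le r\le1$,
\begin{equation}\label{eq:w}
w_h(r):=\max_{h\le t\le r}\frac{t}{\max\{t^\zeta,h^\rho\}}=\min\{rh^{-\rho},\,r^\xi h^{-\omega}\}.
\end{equation}
The maximum is attained at $t=r$ if $\zeta\le1$, and at $t=\min\{r,h^{\rho/\zeta}\}$ otherwise. Given $h\in(0,1]$, let $J$ be the number of $k\in\{1,\dots,K\}$ with $r_k\ge h$. We put $r_0:=1$, $r_{K+1}:=0$ and
\begin{equation}\label{eq:Phi}
\Phi(h):=\max_{0\le k\le J}w_h(r_k)\,s_k^{-d},\qquad s_0:=r_1,\qquad s_k:=\max\{r_{k+1},h\}\quad(k\ge1).
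\end{equation}
For $K=1$ the term $k=0$ is the price of small cells away from the boundary, and the term $k=1$ is the price of a narrow kernel on a large mixed cell. Further levels ease this conflict.

We define a graded partition $\cA(h)$ as follows. Start with $\cA_1$ and, for $k=1,\dots,J-1$ in turn, replace every mixed cell of level $k$ by its subcells of level $k+1$. For $A\in\cA(h)$ of level $k$ let $\gamma_A^*:=\min\{h,r_k\}$ if $A$ is mixed, and $\gamma^*_A:=r_k$ otherwise. Finally, let $\psi(y):=\min\{y,g-\xi+\xi y\}$ and
\[
\chi_K:=\min_{1=y_0\ge y_1\ge\dots\ge y_{K+1}=0}\ \max_{0\le k\le K}\bigl(\psi(y_k)-d\,y_{k+1}\bigr).
\]

\begin{theorem}\label{thm:graded}
Fix $K\ge1$ and let $r_k=n^{-\nu_k}$ with $0\le\nu_1\le\dots\le\nu_K$ and $\nu_1<1/d$. Let $h_n$ be the unique solution of $\Phi(h)=nh^\beta$.
\begin{itemize}
\item[i)] For $P\in\cP$ and $\tau\ge1$, the localized SVM on $\cA(h_n)$ with $\lb_A=n^{-\sigma}$ and $\gamma_A=\gamma_A^*$ satisfies $\Ex(\fDc)\le C\tau K\ell^{d+2}h_n^\beta$ with probability at least $1-e^{-\tau}$.
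\item[ii)] For all sufficiently large $n$ and all $\cA_1,\dots,\cA_K$ satisfying \textbf{(A)} there is a $P\in\cP$ with $X=B$ and \textbf{(G)} such that, with probability at least $10^{-3}$, we have $\Ec(\fD)\ge c\,\ell^{-10\beta-2}h_n^\beta$ for all graded partitions and all $\boldsymbol\lambda,\boldsymbol\gamma$ simultaneously.
\item[iii)] The minimum of $h_n^\beta$ over $\nu_1,\dots,\nu_K$ is $n^{-\beta/(\beta+\rho+d-1+\chi_K)}$. Moreover,
\[
0\le\chi_K\le\frac{g}{1+d+\dots+d^K},
\]
with equality on the right if $\zeta\ge1$, and with equality on the left only if $g=0$. For $K=1$ formula \eqref{eq:chi1} holds.
\end{itemize}
\end{theorem}

The following benchmark shows that $\chi_K$ measures the gap to the minimax rate. It is proved by the usual hypercube argument, as in \citet{AuTs07}.

\begin{proposition}\label{prop:minimax}
For all sufficiently large $n$, every learning method $D\mapsto f_D$ satisfies
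\[
\sup_{P\in\cP}\E\,\Ec(f_D)\ge c\,n^{-\frac{\beta}{\beta+\rho+d-1}}.
\]
\end{proposition}

Thus the global SVM attains the minimax exponent if $g=0$, and no fixed number of cell sizes attains it if $g>0$. On the other hand, $K=\lceil\log_d\ell\rceil$ gives $\chi_K\le1/\ell$. Since the constant in Theorem~\ref{thm:graded}\,i) does not depend on $K$ or on the radii, this many sizes yield the minimax rate up to logarithmic factors.

The choices above require the margin parameters and the mixed cells to be known. To remove this knowledge we combine training validation with bottom-up pruning as used for decision trees. Take disjoint parts $D_0,\dots,D_K$ of $D$, each of size $n':=\lfloor n/(K+1)\rfloor\ge3$. Take finite sets $\Lambda\ni1/n'$ and $\Gamma\supset\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$ with $|\Lambda||\Gamma|\le n^\sigma$. Using $D_0$, train the SVMs for all $(\lb,\gamma)\in\Lambda\times\Gamma$ on all cells of all levels. Then define $f^{(k)}$ for $k=K,\dots,1$ as follows. On a cell $A\in\cA_k$ the candidates are the clipped SVMs on $A$ and, if $k<K$, the function $f^{(k+1)}$. On $A$, let $f^{(k)}$ be a candidate with the smallest total hinge loss on the points of $D_k$ in $A$. We call $f^{(1)}$ the graded TV-SVM. For $K=1$ it is the usual localized TV-SVM.

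\begin{theorem}\label{thm:tv}
For all $P\in\cP$, $h\in(0,1]$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\[
\Ex(f^{(1)})\le C\Bigl(h^\beta+\tau K^3\ell^{d+2}\frac{\Phi(h)}n\Bigr).
\]
In particular, for given radii the graded TV-SVM attains the rates of Theorems~\ref{thm:main} and~\ref{thm:graded}. For $r_k=2^{1-k}$ and $K=\lceil\log_2n\rceil+1$ it satisfies $\Ex(f^{(1)})\le C\tau\ell^{d+5}n^{-\beta/(\beta+\rho+d-1)}$ with the same probability.
\end{theorem}

\subsection{Comparison of Rates}\label{sec:comp}

We ignore logarithmic factors and arbitrarily small losses in the exponent. We write rates as $n^{-\beta/(\beta+\mathsf D)}$, so that smaller $\mathsf D$ is better, and we recall that $\rho_0=\beta/(q+1)$. All statements about \citet{BlSt19} refer to the arXiv version.

\textbf{Localized SVMs.} The exponent in \citet[Theorem~2]{BlSt19} is $\beta a_0$ with $a_0=(1+\nu)/(\beta+d+\rho_0)$. Their restriction on $\nu$ implies $\beta a_0\le1-\nu d$ and $\nu\le a_0$, and the latter gives $(\beta+\rho_0-1)a_0\le1-\nu d$. Hence $a(\nu)\ge a_0$ for all their radii whenever $\zeta\le\max\{1,\rho_0\}$. For the best radius their theorem states
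\[
\mathsf D=d-1+\rho_0+\max\Bigl\{0,\ 1-\frac{d+\rho_0}{1+\max\{d,\zeta\}}\Bigr\},
\]
while the exact value is $d-1+\rho+\chi_1$. The exact value is strictly smaller in each of the following cases:
\begin{itemize}
\item $\zeta<\rho_0$;
\item $\rho_0\le\zeta<1$ and $(d+1)(1-\zeta)>(1-\rho_0)(d+1-\zeta)$, which includes $0<\rho_0=\zeta<1$;
\item $\zeta>d+2\rho_0$.
\end{itemize}
It is strictly larger if, for example, $\max\{1,\rho_0\}<\zeta\le d$ and $q<\infty$. In that range their theorem fails, see Example~\ref{ex:counter}. The graded TV-SVM with dyadic radii has $\mathsf D=d-1+\rho$, which is never larger than their value. The table lists some values of $\mathsf D$ for $d=2$. $\blacktriangleleft$

\begin{center}
\begin{tabular}{cc|cc|cc|c}
 & & \multicolumn{2}{c|}{global SVM} & \multicolumn{2}{c|}{localized SVM} & graded TV-SVM\\
$\rho_0$ & $\zeta$ & known & exact & stated earlier & exact & and minimax\\ \hline
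$1/2$ & $1/2$ & $5/2$ & $2$ & $5/3$ & $8/5$ & $3/2$\\
$1$ & $1$ & $3$ & $2$ & $2$ & $2$ & $2$\\
$1$ & $2$ & $3$ & $5/2$ & $2$ (false) & $13/6$ & $2$\\
$1$ & $5$ & $3$ & $14/5$ & $5/2$ & $34/15$ & $2$\\
$1$ & $\infty$ & $3$ & $3$ & not covered & $7/3$ & $2$
\end{tabular}
\end{center}

\begin{example}\label{ex:counter}
Let $P_X$ be uniform on $B$ and let $2\eta(x)-1=x_d|x_d|$. Then \textbf{(G)} holds and we may take $\beta=3/2$, $q=1/2$, $\zeta=2$. For the radius $r=n^{-1/(d+3/2)}$, the cited theorem would give an expected excess hinge risk of order $r^{3/2}n^\epsilon$ for every $\epsilon>0$.

Put $t:=c_0r^{3/8}$ and let $A$ be a cell that meets $\{|x_d|\le t\}$. Let $P'$ arise from $P$ by flipping the labels in $A$. For large $n$ the Kullback--Leibler divergence between $P^n$ and $P'^n$ is at most $Cnr^dt^4=Cc_0^4$. For small $c_0$ their total variation distance is therefore at most $1/4$. For deterministic parameters, flipping the labels changes the sign of the SVM on $A$. Hence $|\E\fDc(x)|\le1/4$ for $x\in A$, and $\E\,\Ex(\fDc)\ge ct^3\ge c'r^{9/8}$. This contradicts the stated rate, and $r^{9/8}$ is the rate of Theorem~\ref{thm:main}.

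The gap lies in the proof of their Theorem~19. The constant of the general oracle inequality used there depends on the constant of the variance bound, which is of order $r^{-\zeta}$, but it is treated as independent of $r$.
\end{example}

\textbf{Global SVMs.} For supports with interior points, the results of \citet{StCh08} and \citet{HaSt21} give $\mathsf D=d+\rho_0$. The localized versions in \citet{ThBlMeSt17} and \citet{HaSt22} give the same value. These results do not use (LC) or \textbf{(G$'$)}. On $\cP$ the exact value is $d+\omega$, which is strictly smaller whenever $q$ and $\zeta$ are finite. For $\zeta=\infty$, Theorem~\ref{thm:main} shows that the known exponent is sharp for the global SVM, even under \textbf{(G)}. $\blacktriangleleft$

\textbf{Histogram rule.} Suppose that $|2\eta-1|$ is of order $\Delta^\zeta$, $\zeta>0$, and that $P_X(\Delta<t)\le Ct^\alpha$. Then $\beta=\alpha+\zeta$ and $\rho_0=\zeta$. \citet{BlSt18} obtained $\mathsf D=d+\zeta^2/(1+\zeta)$ for the histogram rule, which was better than the value known for SVMs. The exact value $d+\max\{0,\zeta-1\}$ of the global SVM is smaller still. $\blacktriangleleft$

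\textbf{Trees and DNNs.} Refining a partition only along the decision boundary is a classical way to gain one dimension, see \citet{ScNo06} and \citet{BiCoDaDe14}. For Lipschitz boundaries and a margin condition on $P_X$, exponents of the form $\mathsf D=d-1+\rho_0$ were obtained for neural networks by \citet{KiOhKi21}. Corresponding noiseless lower bounds are due to \citet{GaPe25}. The minimax exponent therefore serves only as a benchmark here. Our contribution is the exact distance $\chi_K$ from it. $\blacktriangleleft$

\section{Proofs}\label{sec:proofs}

For $h\in(0,1]$ let $t_i:=\min\{2^ih,1\}$, and let $I\ge1$ be minimal with $t_I=1$. We split $X$ into the shells
\[
T_0:=\{\Delta\le h\},\qquad T_i:=\{t_{i-1}<\Delta\le t_i\}\quad(0<i<I),\qquad T_I:=\{\Delta>t_{I-1}\},
\]
and we put $\e_i:=\max\{t_i^\zeta,h^\rho\}\le1$. We also need families $\cC_0,\dots,\cC_J$ of sets, which we call \emph{patches}. Let $\cC_0:=\cA_1$. For $1\le k<J$ let $\cC_k$ consist of the cells of level $k+1$ inside mixed cells of level $k$. If $J\ge1$, let $\cC_J$ consist of the intersections of the mixed cells of level $J$ with the members of a grid of cubes of diameter $h$. Every $A\in\cA(h)$ is a disjoint union of patches of diameter at most $2\gamma_A^*$. Let $n_{k,i}$ be the number of members of $\cC_k$ that meet $T_i$.

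Since $w_h(r)\ge\max\{r,h^{1-\rho}\}$ and $s_J\le h$, we have
\begin{equation}\label{eq:Philow}
\Phi(h)\ge\max\{h^{1-d-\rho},\,r_1^{-d}\}.
\end{equation}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:graded}]
The existence of $h_n$ and part iii) are shown in Lemma~\ref{lem:Phi}. Part i) is Theorem~\ref{thm:oracle} for $h=h_n$. Part ii) is proved in Sections~\ref{sec:case0} and~\ref{sec:case1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to compute $h_n$ in Theorem~\ref{thm:graded} for $K=1$. Let $h=n^{-a}$. By \eqref{eq:w}, the term $k=0$ of \eqref{eq:Phi} is at most $nh^\beta$ if and only if $a(\beta+\omega)\le1-\nu d$. The term $k=1$ is present if $a\ge\nu$, and it is at most $nh^\beta$ if and only if
\[
a(\beta+d+\rho)\le1+\nu\qquad\text{or}\qquad a(\beta+d+\omega)\le1+\nu\xi.
\]
For $a<\nu$ the last inequality follows from the condition for $k=0$. Thus $\Phi(h)\le nh^\beta$ if and only if $a\le a(\nu)$.
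\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We may assume $\Phi(h)\le n'$, since $\Ex\le2$. Then $h,r_1\ge1/n'$ by \eqref{eq:Philow}, so $\Gamma$ meets every interval $[\gamma_A^*/2,\gamma_A^*]$. Let $f^\circ$ be the clipped localized SVM on $\cA(h)$ trained on $D_0$ with such widths and with $\lb_A=1/n'$. We use each of the following bounds with $\tau+\ln(K+1)$ in place of $\tau$. Theorem~\ref{thm:oracle} gives
\[
\Ex(f^\circ)\le C\bigl(h^\beta+\tau K^3\ell^{d+2}\Phi(h)/n\bigr).
\]
Let $J':=\max\{J,1\}$, $U_1:=B$ and $U_{J'+1}:=\emptyset$. For $1\le k<J'$ let $U_{k+1}$ be the union of the mixed cells of level $k$. For $k\le J'$ the cells of level $k$ in $U_k$ form the family $\cC_{k-1}$, and those outside $U_{k+1}$ belong to $\cA(h)$.

Fix $k\le J'$ and condition on all parts of the sample except $D_k$. Consider the functions that equal $f^*$ outside $U_k$ and equal one of the candidates on each member of $\cC_{k-1}$. They have at most $\exp(C\ell n_{k-1,i})$ restrictions to $T_i$. On $U_k$, the choice $f^{(k)}$ minimizes $\Ex_{D_k}$ among them. Another admissible choice is $f^{(k+1)}$ on $U_{k+1}$ and $f^\circ$ on $U_k\setminus U_{k+1}$. Lemma~\ref{lem:dev} with $\kappa=1/(2K)$, Lemma~\ref{lem:count} and \eqref{eq:Philow} therefore give
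\[
(1-\kappa)\Ex_{U_k}(f^{(k)})\le(1+\kappa)\bigl(\Ex_{U_k\setminus U_{k+1}}(f^\circ)+\Ex_{U_{k+1}}(f^{(k+1)})\bigr)+\frac{h^\beta}K+C\tau K^2\ell^2\frac{\Phi(h)}n,
\]
where the term with $U_{k+1}$ is absent for $k=J'$. We iterate over $k$ and use $((1+\kappa)/(1-\kappa))^K\le3$ to obtain the first assertion.

For the dyadic radii and $h=n^{-1/(\beta+\rho+d-1)}$ we have $s_k\ge h$ and $r_k\le2s_k$ for all $k\le J$. Hence $\Phi(h)\le2h^{1-d-\rho}=2nh^\beta$, which proves the last assertion.
\end{proof}

Proposition~\ref{prop:minimax} is proved in Section~\ref{sec:test}.

\subsection{Oracle Inequality on Shells}

\subsubsection{Bounds on the Stochastic Error}

\begin{lemma}[Number of patches]\label{lem:count}
For $P\in\cP$, $h\in[1/n,1]$ and $0\le k\le J$ we have $\sum_{i=0}^In_{k,i}/\e_i\le C\ell\,\Phi(h)$.
\end{lemma}

\begin{proof}
A ball of radius $s_k$ meets at most $C$ members of $\cC_k$. If $t_i<s_k$, then $s_k>h$ and $T_i\subset\{\Delta\le s_k\}$. By \textbf{(G$'$)} and \eqref{eq:Philow} we get $n_{k,i}/\e_i\le Cs_k^{1-d}h^{-\rho}\le C\Phi(h)$.

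Now let $t_i\ge s_k$. The shell $T_i$ is covered by $Ct_i^{1-d}$ balls of radius $t_i$, so $n_{k,i}\le Ct_is_k^{-d}$. On a mixed cell of level $k\ge1$ we have $\Delta\le2r_k$. Hence $n_{k,i}=0$ unless $t_i\le4r_k$, and this is trivially true for $k=0$ as well. Taking $t=\min\{t_i,r_k\}$ in \eqref{eq:w} then gives $t_i/\e_i\le4w_h(r_k)$. Again $n_{k,i}/\e_i\le C\Phi(h)$. Finally, $I\le C\ell$.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:dev}
Let $P\in\cP$ and $h\in[1/n,1]$. Let $\mathcal F$ be a set of measurable functions $X\to[-1,1]$ whose restrictions to $T_i$ are covered by $e^{N_i}$ balls of radius $1/n$ in the supremum norm. For $\kappa\in(0,1)$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$, all $f\in\mathcal F$ satisfy
\[
|\Ex(f)-\Ex_D(f)|\le\kappa\bigl(\Ex(f)+h^\beta\bigr)+\frac C{\kappa n}\sum_{i=0}^I\frac{N_i+\tau+\ell}{\e_i}.
\]
\end{lemma}

\begin{proof}
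We may assume that the centers of the balls take values in $[-1,1]$. For a center $f$ on $T_i$, the variable $\eins_{T_i}(x)y(f^*(x)-f(x))$ is bounded by $2$ and has second moment at most $2V$, where $V:=\int_{T_i}|f-f^*|\,dP_X$. Put $z_i:=N_i+\tau+\ln(2I+2)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\tau}$, the empirical mean of each of these variables deviates from its expectation by at most
\[
2\sqrt{\frac{Vz_i}n}+\frac{Cz_i}n\le\kappa'\e_iV+\frac{Cz_i}{\kappa'\e_in},\qquad\kappa'\in(0,1).
\]
Passing from a center to an arbitrary $f\in\mathcal F$ adds at most $3/n$. We sum over $i$, apply Lemma~\ref{lem:margin}, and take $\kappa'=\kappa/C$.
\end{proof}

\subsubsection{Bounds on the Approximation Error}

We use the Gaussian convolution of \citet{StSc07}, applied cell by cell as in \citet{BlSt19}.

\begin{lemma}\label{lem:approx}
Let $P\in\cP$, $h\in[1/n,1]$ and $\gamma_A\in[\gamma_A^*/2,\gamma_A^*]$ for $A\in\cA(h)$. There are $f_A\in H_{\gamma_A}$ with $|f_A|\le1$ such that $f_0:=\sum_A\eins_Af_A$ satisfies
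\[
\Ex(f_0)\le C(h^\beta+n^{-1})\qquad\text{and}\qquad\sum_A\|f_A\|^2_{H_{\gamma_A}}\le CK\ell^{d/2+1}\Phi(h).
\]
\end{lemma}

\begin{proof}
The probability density $G_\gamma(x):=(2/(\pi\gamma^2))^{d/2}e^{-2|x|^2/\gamma^2}$ has mass at most $2^{d/2}e^{-r^2/\gamma^2}$ outside the ball of radius $r$ about the origin. Moreover, $\|G_\gamma*u\|^2_{H_\gamma}\le(\pi\gamma^2)^{-d/2}\|u\|^2_{L_2(\R^d)}$, see \citet[Proposition~4.46]{StCh08}.

Let $u_A$ vanish outside the $\gamma_A\sqrt\ell$-neighborhood of $A\cap X$. On this neighborhood let $u_A(x):=\sign(\dist(x,X_{-1})-\dist(x,X_1))$ if $A$ is mixed. Otherwise let $u_A$ be a constant sign that equals $f^*$ almost surely on $A\setminus X_0$. Put $f_A:=G_{\gamma_A}*u_A$. Then $\|f_A\|^2$ is at most $C\ell^{d/2}$ times the number of patches that make up $A$ and meet $X$. Since $\e_i\le1$, Lemma~\ref{lem:count} gives the bound on the norms.

For almost every $x\in A\setminus X_0$ we have $u_A=f^*(x)$ on an open ball about $x$. Its radius is $\min\{\Delta(x)/2,\gamma_A\sqrt\ell\}$ if $A$ is mixed, and $\gamma_A\sqrt\ell$ otherwise. As $\gamma_A\le h$ on mixed cells, we get $|f_0-f^*|\le C(e^{-\Delta^2/(4h^2)}+n^{-1})$ at these points. By (MNE),
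\[
\Ex(f_0)\le C\sum_{j\ge0}e^{-j^2/4}\bigl(c_*(j+1)h\bigr)^\beta+\frac Cn\le C(h^\beta+n^{-1}).\qedhere
\]
\end{proof}

\subsubsection{The Oracle Inequality}

\begin{theorem}\label{thm:oracle}
Let $P\in\cP$, $h\in(0,1]$ and $\tau\ge1$. The localized SVM on $\cA(h)$ with $\lb_A=n^{-\sigma}$ and fixed $\gamma_A\in[\gamma_A^*/2,\gamma_A^*]$ satisfies, with probability at least $1-e^{-\tau}$,
\[
\Ex(\fDc)\le C\Bigl(h^\beta+\tau K\ell^{d+2}\frac{\Phi(h)}n\Bigr).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Philow} we may assume $h\ge1/n$. Let $\mathcal F$ consist of $f_0$ from Lemma~\ref{lem:approx} and of all functions $\sum_A\eins_A\widehat{u}_A$ with $\|u_A\|_{H_{\gamma_A}}\le n^{\sigma/2}$. It contains $\fDc$. We apply Lemma~\ref{lem:entropy} separately on every patch of $\cA(h)$ that meets $T_i$. This shows that Lemma~\ref{lem:dev} applies with $N_i\le1+C\ell^{d+1}\sum_kn_{k,i}$. With $\kappa=1/2$, Lemma~\ref{lem:count} and $\e_i^{-1}\le h^{-\rho}\le\Phi(h)$ we obtain
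\[
|\Ex(f)-\Ex_D(f)|\le\tfrac12\Ex(f)+\tfrac12h^\beta+C\tau K\ell^{d+2}\Phi(h)/n,\qquad f\in\mathcal F.
\]
The definition of the SVMs, summed over the cells, gives $\Ex_D(\fDc)\le\Ex_D(f_0)+n^{-\sigma}\sum_A\|f_A\|^2$. The assertion now follows from Lemma~\ref{lem:approx}.
\end{proof}

\subsection{Lower Bounds}

Throughout this subsection $n$ is sufficiently large.

\subsubsection{Test Distributions}\label{sec:test}

Let $0<\delta\le h\le t\le1$ with $\delta\le1/4$ and $3\delta^\beta\le1/4$, and put
\[
\e:=\tfrac12\max\{t^\zeta,h^\rho\}.
\]
Let $Z\ne\emptyset$ be a $\delta$-separated subset of $\frac18B$ that lies in a hyperplane. Let $X_{-1}$ be the union of the open balls of radius $\delta/4$ about the points of $Z$, let $X_0$ be its boundary, and let $X_1$ be the rest of $B$.

We place finitely many atoms in $\frac18B$, each either in $Z$ or at distance at least $\delta$ from $Z$. Some of them are called \emph{noisy}, and these lie within distance $t$ of $Z$. We set $|2\eta-1|=\e$ at the noisy atoms and $|2\eta-1|=1$ at all other points outside $X_0$. The \emph{weight} of an atom $a$ is $P_X(\{a\})|2\eta(a)-1|$. We require that
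\begin{equation}\label{eq:weights}
\text{the total weight of these atoms is at most }3\delta^\beta,\text{ and that of the noisy atoms at most }h^\beta/8.
\end{equation}
We add mass $n^{-2}$ with Lebesgue density proportional to $\Delta^\beta$ on $B$. The remaining mass is put at one point $x_*$ with $1/2\le|x_*|\le5/8$. By Lemma~\ref{lem:test}, such a \emph{test distribution} belongs to $\cP$ and satisfies $X=B$ and \textbf{(G)}.

With probability at least $1-1/n$ all inputs $x_i$ are atoms. For an atom $a$ let $S_a:=\sum_{i:\,x_i=a}y_i$.

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $\delta=t=h=n^{-1/(\beta+\rho+d-1)}$, so that $\e=h^\rho/2$. Take $M=\lfloor c_0h^{1-d}\rfloor$ points $a_j$ of $(2h\Z)^{d-1}\times\{0\}$ in $\frac1{16}B$ as noisy atoms of mass $1/(n\e^2)$. Given signs $z_1,\dots,z_M$, let $Z$ consist of all $a_j+(h,0,\dots,0)$ and of those $a_j$ with $z_j=-1$. The total weight $M/(n\e)$ lies between $c_0h^\beta$ and $2c_0h^\beta$, so \eqref{eq:weights} holds for small $c_0$.

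Draw the signs uniformly at random. If all inputs are atoms, the posterior odds of $z_j=1$ are $((1+\e)/(1-\e))^{S_{a_j}}$, so no rule guesses $z_j$ better than $\sign S_{a_j}$. By Lemma~\ref{lem:vote}, every method misclassifies $a_j$ with probability at least $1/200-1/n$. Summing the weights proves the claim.
\end{proof}

From now on all noisy atoms lie in $X_1$ and have the same mass $N/n$ with $1\le N\le\e^{-2}$. A noisy atom $b$ is \emph{misleading} if $S_b<0$. By Lemma~\ref{lem:vote} the expected fraction of misleading atoms is at least $1/200$. Consequently,
\begin{equation}\label{eq:mislead}
\text{with probability at least }\tfrac1{400},\text{ at least }\tfrac1{400}\text{ of the noisy atoms are misleading.}
\end{equation}
A misleading atom $b$ is \emph{corrected} if $\fD(b)\ge0$. Otherwise it is misclassified.

Suppose that all inputs are atoms, and let $f$ be the SVM on a cell $A$ with arbitrary $\lb,\gamma$. The subgradient condition for the minimizer reads $2\lb nf=\sum_{x_i\in A}\alpha_iy_ik_\gamma(x_i,\cdot)$ with $\alpha_i\in[0,1]$. Here $\alpha_i=1$ if $y_if(x_i)<1$, and $\alpha_i=0$ if $y_if(x_i)>1$. Collecting equal inputs gives
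\begin{equation}\label{eq:rep}
2\lb nf=\sum_{a\in A}v_ak_\gamma(a,\cdot),\qquad\sum_{a\in A}|v_a|\le n,
\end{equation}
where the sums run over the atoms in $A$, and where
\begin{equation}\label{eq:kkt}
\begin{aligned}
f(a)>-1&\ \Rightarrow\ v_a\le S_a,&\qquad f(a)>1&\ \Rightarrow\ v_a\le0,\\
f(a)<1&\ \Rightarrow\ v_a\ge S_a,&\qquad f(a)<-1&\ \Rightarrow\ v_a\ge0.
\end{aligned}
\end{equation}
In particular, a corrected atom $b$ has $v_b\le-1$. Hence an atom that is alone in its cell is never corrected.

We now turn to Theorem~\ref{thm:graded}\,ii) and write $h:=h_n$. Let $k$ attain the maximum in \eqref{eq:Phi}, and let $t$ be the maximizer for $w_h(r_k)$ given after \eqref{eq:w}. The radii, $h$ and $t$ are fixed powers of $n$, so $k$ can be chosen independently of $n$. We have
\begin{equation}\label{eq:critical}
nh^\beta=\frac{t\,s_k^{-d}}{2\e}.
\end{equation}

\subsubsection{The Case $k=0$: Small Cells}\label{sec:case0}

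By \eqref{eq:critical} and \eqref{eq:Philow} we have $tr_1^{-d}\ge h^{1-d}$, which is a positive power of $n$. Let $\delta:=h/(16d)$, $Q:=[0,1/(8d)]^{d-1}$ and $Z:=(Q\cap\delta\Z^{d-1})\times\{0\}$. The slab $Q\times[t/(16d),t/(8d)]$ contains a $3r_1$-separated set of at least $ctr_1^{-d}$ points. We take $\lceil tr_1^{-d}/\ell\rceil$ of them as noisy atoms with $N=\e^{-2}$. By \eqref{eq:critical} their total weight is of order $h^\beta/\ell$, so we obtain a test distribution.

Every noisy atom is alone in its cell, whichever graded partition is used, and so none is corrected. By \eqref{eq:mislead}, with probability at least $1/400-1/n$, all localized SVMs have $\Ec\ge ch^\beta/\ell$. This proves Theorem~\ref{thm:graded}\,ii) in this case.

\subsubsection{The Case $k\ge1$: Large Mixed Cells}\label{sec:case1}

We may assume $t>r_{k+1}$. Indeed, this holds for $k=J$. If $k<J$ and $t\le r_{k+1}$, the $k$-th term of \eqref{eq:Phi} is at most $r_{k+1}^{1-d}h^{-\rho}\le h^{1-d-\rho}$, and we can replace $k$ by $J$. Thus $r_{k+1}/t\to0$ and $s_k\le t$. Define
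\[
H:=h/\ell,\qquad\delta:=H/\ell^4,\qquad\mathbb G:=\delta\Z\times(H\Z)^{d-1}.
\]
Let $s$ be the smallest multiple of $H$ that exceeds $2r_{k+1}$. Then $s\le3s_k$ and $s/t\to0$. Let $T$ be the largest multiple of $s$ with $T\le t/(16d)$. In what follows, a \emph{line} is a line through points of $\mathbb G$ that is parallel to the first axis.

\paragraph{Position of the atoms.} Consider the boxes $Q=2Tj+[0,T)^d$, where $j\in\Z^{d-1}\times\{0\}$ has entries in $[0,1/(32dT))$. They lie in $\frac18B$, their mutual distances are at least $T$, and their number is of order $t^{1-d}$. Each has diameter at most $r_k$. By \textbf{(A)}, some cell $A_Q\in\cA_k$ contains at least a fraction $1/c_A$ of $Q\cap\mathbb G$.

By averaging over $z\in H\Z\cap[0,T)$, there is a hyperplane $E=\{x_d=z\}$ such that the fraction of $Q\cap\mathbb G\cap E$ lying in $A_Q$ is at least $1/c_A$ on average over the boxes. This fraction is then at least $1/(2c_A)$ for at least a fraction $1/(2c_A)$ of the boxes. We keep only these boxes. Their number $n_Q$ is still of order $t^{1-d}$.

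In each box and on each line in $E$, we group the points of $A_Q\cap Q\cap\mathbb G$ into consecutive \emph{pairs}, omitting at most one point. The left point of a pair is called positive and the right point negative. Let $Z$ be the set of negative points. A box has $\ell^4(T/H)^{d-1}$ grid points in $E$, on $(T/H)^{d-2}$ lines. Hence the total number $\Pi$ of pairs satisfies
\begin{equation}\label{eq:Pi}
c\,\ell^4H^{1-d}\le\Pi\le C\ell^4H^{1-d}.
\end{equation}

Next, some residue class of $Q\cap\mathbb G$ modulo $s\Z^d$ has at least $(T/s)^d/c_A$ points in $A_Q$. At most $2(T/s)^{d-1}$ of them have distance less than $s$ from $E$. Since $T/s\to\infty$, at least $c(t/s)^d$ points remain. The noisy atoms of $Q$ will be taken from these. Finally, we choose $x_*\in\mathbb G$ on the last coordinate axis.

Three properties of this layout are used below. All atoms of a box $Q$ lie in $A_Q$. A noisy atom has distance at least $s>2r_{k+1}$ from every other atom. A line through a noisy atom carries only noisy atoms.

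\paragraph{Masses.} Positive points get mass $\mu:=\delta^\beta/\Pi$, and negative points get mass $\mu/\ell$. By Lemma~\ref{lem:Phi} we have $nh^{\beta+d-1}\ge h^{-\rho-\chi_K}$. Here $\rho+\chi_K>0$, because $\rho=0$ implies $g=1$. Hence $n\mu/\ell$ and
\[
V:=\frac{n\delta^\beta}{\ell\,n_Q}
\]
are at least a positive power of $n$. By \eqref{eq:critical}, $V\e$ is of order $\ell^{-5\beta-1}(t/s_k)^d$. We can therefore place $M:=\lceil V\e\rceil$ noisy atoms in each box. We give them mass $N/n$ with $N:=(V/M)^2$. Then
\[
\min\{V\e,\tfrac12\}\le\sqrt N\e\le1,
\]
and in particular $1\le N\le\e^{-2}$. The total weight of the noisy atoms is
\begin{equation}\label{eq:noisyweight}
\frac{n_QMN\e}n=\frac{\delta^\beta}{\ell}\sqrt N\e\ \in\ \bigl[c\,\ell^{-10\beta-2}h^\beta,\ \delta^\beta/\ell\bigr].
\end{equation}
So \eqref{eq:weights} holds, and we have defined a test distribution.

Let $\Omega$ be the event that all inputs are atoms, that each point of each pair is drawn between half and twice as often as expected, and that
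\begin{equation}\label{eq:sumS}
\sum_{b\text{ noisy}}|S_b|\le n\mu\Pi/\sqrt\ell.
\end{equation}
By Lemma~\ref{lem:vote}, the left-hand side has expectation at most $2n_QM\sqrt N=2n\mu\Pi/\ell$. The inequalities of Markov and Chernoff show that $P^n(\Omega)\to1$.

The next lemma is the dichotomy announced in the introduction.

\begin{lemma}\label{lem:dich}
Assume that $\Omega$ occurs. Let $A$ be a cell of level $j\le k$, put $R:=2r_j$, and let $f$ be the SVM on $A$ with arbitrary $\lb,\gamma>0$. Let $\Pi_A$ be the number of pairs in $A$, and let $W_A$ be the number of those that contain a point misclassified by $f$. If $f$ corrects some atom in $A$, then
\[
\Pi_A\le C\Bigl(W_A+\ell^3(R/H)^{d-1}+\frac1{n\mu}\sum_{b\in A\text{ noisy}}|S_b|\Bigr).
\]
\end{lemma}

\begin{proof}
The cell $A$ contains both points of a pair or neither. Let $b$ be a corrected atom, so that $v_b\le-1$ and $f(b)\ge0$.

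\emph{Step 1: The norm of $f$ is bounded.} If $\gamma\le H/\ell$, then \eqref{eq:rep} gives $2\lb nf(b)\le-1+ne^{-\ell^2}<0$. Hence $\gamma>H/\ell$. Put
\[
U:=2\pi^2\gamma^2/H^2,\qquad m:=\min\{\lceil4R/H\rceil,\lceil U\rceil\},\qquad\theta:=\max\{1,U/m\}.
\]
If $\theta>1$, then $m/U=1/\theta$. If $\theta=1$, then $m/U\le1+1/U\le2\ell^2$. In both cases
\begin{equation}\label{eq:mU}
m/U\le2\ell^2/\theta.
\end{equation}
We apply Lemma~\ref{lem:cardinal} in each coordinate. For $i\ge2$ we use the set of differences $a_i-b_i$ over all atoms $a\in A$. For $i=1$ we use the differences $a_1-b_1$ over the atoms $a\in A$ on the line through $b$. All these sets are $H$-separated subsets of $[-R,R]$. The Gaussian kernel is a translation invariant product kernel. Hence the product $u(x):=\prod_iu_i(x_i-b_i)$ of the resulting functions satisfies $\|u\|^2\le(e\theta)^{dm}$. It equals $1$ at $b$ and vanishes at all other atoms in $A$. By \eqref{eq:rep},
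\[
1\le|v_b|=2\lb n|\langle f,u\rangle|\le2\lb n\|f\|(e\theta)^{dm/2}.
\]
Together with $\lb\|f\|^2\le1$ this gives the first of the bounds
\begin{equation}\label{eq:norm}
\|f\|\le2n(e\theta)^{dm/2},\qquad2\lb\|f\|\le1.
\end{equation}
The second follows directly from \eqref{eq:rep}.

\emph{Step 2: Where $f$ has many zeros, it is very small.} At most $(R/H+1)^{d-2}$ lines carry pairs in $A$. On each of them we cover $A$ by at most $6R/(mH)$ closed segments of length $mH$. A segment is \emph{flat} if $f$ has at least $\ell^3m$ zeros on it. On a flat segment, Lemma~\ref{lem:zeros} and \eqref{eq:mU} give
\[
|f|^2\le\|f\|^2\Bigl(\frac{8\pi^2e\,m}{\ell^3U}\Bigr)^{\ell^3m}\le\|f\|^2(e\theta)^{-\ell^3m}.
\]
Let $F$ be the set of positive points in $A$ that lie on flat segments. By \eqref{eq:norm},
\begin{equation}\label{eq:tiny}
|f(a)|\le1/n\quad\text{and}\quad2\lb n|f(a)|\le1/2\qquad\text{for }a\in F.
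\end{equation}
If a pair is classified correctly, then $f$ has a zero on the closed interval between its points, and these intervals are disjoint. So a segment that is not flat contains the positive points of at most $\ell^3m$ correctly classified pairs. The number $Y$ of positive points in $A\setminus F$ therefore satisfies
\begin{equation}\label{eq:Y}
Y\le W_A+C\ell^3(R/H)^{d-1}.
\end{equation}

\emph{Step 3: An SVM cannot be very small at most positive points.} Let $A'$ be the set of atoms in $A$ other than $x_*$, and let $\Sigma:=\sum_{a\in A'\setminus F}|S_a|$. Note that $\Sigma\ge|S_b|\ge1$. We claim that
\begin{equation}\label{eq:claim}
\sum_{a\in F}S_a\le C\Sigma.
\end{equation}
If $x_*\in A$ and $0\le f(x_*)\le1$, put $p:=f(x_*)k_\gamma(x_*,\cdot)$. Otherwise put $p:=0$. Then $0\le p\le1$, and
\begin{equation}\label{eq:energy}
\sum_{a\in A'}v_a\bigl(f(a)-p(a)\bigr)\ge0.
\end{equation}
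Indeed, in the first case the sum equals $2\lb n\langle f,f-p\rangle=2\lb n(\|f\|^2-f(x_*)^2)$. In the second case it is at least $2\lb n\|f\|^2$, because $x_*\notin A$ or $v_{x_*}f(x_*)\le0$.

Let $O:=\{a\in A':f(a)\ge1,\ v_a<0\}$ and $v_a^-:=\max\{0,-v_a\}$. We bound the terms of \eqref{eq:energy} by means of \eqref{eq:kkt}.
\begin{itemize}
\item For $a\in F$ we have $v_a=S_a\ge1$, and the term is at most $S_a(1/n-p(a))$.
\item For $a\in O$ the term is at most $-v_a^-(1-p(a))$.
\item For all other $a\in A'$ we have $v_a^-\le|S_a|$, and the term is at most $2|S_a|$. Indeed, if $|f(a)|<1$, then $v_a=S_a$. If $f(a)\ge1$, then either $v_a=0$, or $f(a)=1$ and $0<v_a\le S_a$. If $f(a)\le-1$, then either $v_a\ge0$ and the term is not positive, or $f(a)=-1$ and $S_a\le v_a<0$.
\end{itemize}
It follows that
\begin{equation}\label{eq:energy2}
\sum_{a\in O}v_a^-(1-p(a))+\sum_{a\in F}S_ap(a)\le1+2\Sigma\le3\Sigma.
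\end{equation}
Suppose first that $p(a')>1/2$ for some $a'\in A'$. The distances from $x_*$ to the points of $\frac18B$ differ by a factor of at most $2$. Hence $p(a)\ge p(a')^4\ge1/16$ on $A'$, and \eqref{eq:claim} follows from \eqref{eq:energy2}.

Suppose now that $p\le1/2$ on $A'$. The coefficient at $x_*$, if present, is not negative. So \eqref{eq:energy2} gives $\sum_{a\in A}v_a^-\le7\Sigma$. For $a\in F$ let $\varphi(a):=\sum_{a'\in F}S_{a'}k_\gamma(a,a')\ge1$. By \eqref{eq:rep} and \eqref{eq:tiny},
\begin{equation}\label{eq:balance}
\sum_{a'\in A}v_{a'}^-k_\gamma(a,a')\ge\varphi(a)-\tfrac12\ge\tfrac12\varphi(a).
\end{equation}
We now use the covering argument of \citet{DeKr89}. Partition $\R^d$ into congruent cubes $Q'$ of diameter $\gamma$. For $a\in F\cap Q'$ we have $\varphi(a)\ge e^{-1}\sum_{a'\in F\cap Q'}S_{a'}$. Thus, for every $x\in\R^d$,
\[
\sum_{a\in F}\frac{S_ak_\gamma(a,x)}{\varphi(a)}\le e\sum_{Q'}\sup_{x'\in Q'}k_\gamma(x',x)\le C.
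\]
Multiplying \eqref{eq:balance} by $S_a/\varphi(a)$ and summing over $a\in F$ proves \eqref{eq:claim}.

\emph{Step 4: Conclusion.} On $\Omega$, inequality \eqref{eq:claim} implies
\[
\frac{n\mu}2(\Pi_A-Y)\le C\Bigl(2n\mu Y+\frac{2n\mu}\ell\Pi_A+\sum_{b\in A\text{ noisy}}|S_b|\Bigr).
\]
For large $n$ the middle term on the right is absorbed by the left-hand side. Now \eqref{eq:Y} completes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:graded}\,ii)]
With probability at least $10^{-3}$, both $\Omega$ and the event in \eqref{eq:mislead} occur. Fix such a sample, any graded partition and any parameters.

If fewer than $1/800$ of the noisy atoms are corrected, then at least $1/800$ of them are misclassified, and the assertion follows from \eqref{eq:noisyweight}.

Otherwise at least $1/800$ of the boxes contain a corrected atom. Let $\mathcal B$ be the set of cells of the partition that contain a corrected atom. They have level at most $k$, because a noisy atom is alone in any cell of higher level. Each of them therefore contains all atoms of the boxes of its corrected atoms. Every box holds at least $c\Pi/n_Q$ pairs, so $\sum_{A\in\mathcal B}\Pi_A\ge c\Pi$. All cells in $\mathcal B$ meet $E$, and by \textbf{(A)} at most $Cr_j^{1-d}$ cells of level $j$ do so. We sum Lemma~\ref{lem:dich} over $\mathcal B$ and use \eqref{eq:sumS} and \eqref{eq:Pi} to obtain
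\[
c\Pi\le\sum_{A\in\mathcal B}W_A+CK\ell^3H^{1-d}+\frac{\Pi}{\sqrt\ell}\le\sum_{A\in\mathcal B}W_A+\frac{C\Pi}{\sqrt\ell}.
\]
For large $n$, at least $c\Pi/2$ pairs thus contain a misclassified point. Each such point has weight at least $\mu/\ell$. Hence $\Ec(\fD)\ge c\,\delta^\beta/\ell=c\,\ell^{-5\beta-1}h^\beta$.
\end{proof}

\appendix
\section*{Appendix A.}

This appendix contains the facts on margin conditions that were used above.

\begin{lemma}\label{lem:G}
If $X$ is convex, then \textbf{(G)} implies \textbf{(G$'$)} for some $c_*$.
\end{lemma}

\begin{proof}
A segment from $X_1$ to $X_{-1}$ lies in $X$ and meets the relative boundary $X_0$. So $\{\Delta\le t\}$ lies in the $2t$-neighborhood of $X_0$. A Lipschitz image of a bounded subset of $\R^{d-1}$ is covered by $O(t^{1-d})$ balls of radius $t$, and hence so is this neighborhood.
\end{proof}

\begin{lemma}[Variance bound on shells]\label{lem:margin}
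For $P\in\cP$ and $|f|\le1$ we have
\[
\sum_{i=0}^I\e_i\int_{T_i}|f-f^*|\,dP_X\le C\bigl(\Ex(f)+h^\beta\bigr).
\]
\end{lemma}

\begin{proof}
We have $\e_0=h^\rho$. For $i\ge1$ we have $t_i^\zeta\le C|2\eta-1|$ almost surely on $T_i$, by (LC) or because $\zeta=\infty$. It therefore suffices to bound $h^\rho\int|f-f^*|\,dP_X$.

Let $\rho=\beta/(q+1)$. We split the integral according to whether $|2\eta-1|\ge h^\rho/(2c_*)$. By (NE) we get the bound $2c_*\Ex(f)+2h^\rho(h^\rho/2)^q\le2c_*\Ex(f)+2h^\beta$.

Otherwise $\rho=\zeta<\beta$. By (LC), the set $\{\Delta>h\}$ contributes at most $c_*\Ex(f)$. Conditions (LC) and (MNE) give $P_X(u/2<\Delta\le u)\le Cu^{\beta-\zeta}$. Moreover, (MNE) and $P_X(X_0)=0$ give $P_X(\Delta=0)=0$. Summing over $u=2^{-j}h$ yields $h^\zeta P_X(\Delta\le h)\le Ch^\beta$.
\end{proof}

\begin{lemma}\label{lem:test}
Test distributions are well defined and satisfy $X=B$ and \textbf{(G)}. They belong to $\cP$ if $c_*$ exceeds a constant depending only on $d,\beta,q,\zeta$.
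\end{lemma}

\begin{proof}
Since $\e\ge h^\beta/2$, condition \eqref{eq:weights} shows that the atoms in $\frac18B$ have total mass at most $1/2$. The continuous part has support $B$. Its density is at most $C\Delta^\beta$, because $\Delta\ge1/4$ for $|x|\ge1/2$. The set $X_0$ is a finite union of disjoint spheres and has probability zero. This gives \textbf{(G)}.

All atoms have $\Delta\ge\delta/4$, and $\Delta(x_*)\ge1/4$. So (MNE) follows from \eqref{eq:weights} and the bound on the density. At noisy atoms $\Delta\le t$ and $|2\eta-1|\ge t^\zeta/2$, which gives (LC). For $q<\infty$ the noisy atoms have total mass at most $h^\beta/\e\le2^{q+1}\e^q$, and for $q=\infty$ we have $\e=1/2$. This gives (NE).

For $u\ge\delta$ the set $\{\Delta\le u\}$ lies within distance $2u$ of a hyperplane. For $u<\delta$ it lies within distance $u$ of at most $C\delta^{1-d}$ spheres, and the part near one sphere is covered by $C(\delta/u)^{d-1}$ balls of radius $u$. This proves \textbf{(G$'$)}.
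\end{proof}

\section*{Appendix B.}

This appendix contains the remaining technical lemmata.

\begin{lemma}[Optimal radii]\label{lem:Phi}
In the situation of Theorem~\ref{thm:graded}, the equation $\Phi(h)=nh^\beta$ has a unique solution, which is a fixed negative power of $n$. We have $\Phi(h)\ge h^{-(d-1+\rho+\chi_K)}$ for $h\in(0,1)$, and Theorem~\ref{thm:graded}\,iii) holds.
\end{lemma}

\begin{proof}
By \eqref{eq:Philow} we may extend the maximum in \eqref{eq:Phi} to all $k\le K$ if we replace $r_k$ by $\max\{r_k,h\}$, since the new terms equal $h^{1-d-\rho}$. This shows that $\Phi$ is continuous and nonincreasing. Moreover, $\Phi(1)=r_1^{-d}<n$, and $\log_n\Phi(n^{-a})$ does not depend on $n$. The first assertion follows.

Define $y_k$ by $\max\{r_k,h\}=h^{1-y_k}$ for $0\le k\le K+1$. By \eqref{eq:w} we have $w_h(h^{1-y})=h^{1-\rho-\psi(y)}$. Hence
\[
\Phi(h)\ge\max_{0\le k\le K}h^{-(d-1+\rho+\psi(y_k)-dy_{k+1})},
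\]
with equality if $r_K\ge h$. This gives the lower bound on $\Phi$, and thus $h_n\ge h_*:=n^{-1/(\beta+\rho+d-1+\chi_K)}$. Equality holds for the radii $r_k=h_*^{1-y_k}$, where $(y_k)$ is a minimizer in the definition of $\chi_K$. These radii are admissible because $r_1^{-d}\le\Phi(h_*)<n$.

The function $\psi$ is concave with $\psi(0)=0$ and $\psi(1)=g$, and so $gy\le\psi(y)\le y$ on $[0,1]$. The term $k=K$ shows $\chi_K\ge0$. If $\chi_K=0$, then a minimizer satisfies $gy_k\le dy_{k+1}$ for all $k$, which is compatible with $y_0=1$ and $y_{K+1}=0$ only if $g=0$.

Let $\chi:=g/(1+d+\dots+d^K)$. For $y_k=\chi(1+d+\dots+d^{K-k})$, $1\le k\le K$, every term is at most $\chi$. Thus $\chi_K\le\chi$. If $\zeta\ge1$, then $\psi(y)=\min\{y,g\}$. If we had $\chi_K<\chi$ in this case, backward induction would give $y_k\le\chi_K(1+d+\dots+d^{K-k})<g$ for all $k\ge0$, contradicting $y_0=1$.

For $K=1$, the minimum of $\max\{g-dy,\psi(y)\}$ is attained where the two terms agree. This happens at $y=\max\{g/(d+1),\xi/(d+\xi)\}$, which gives \eqref{eq:chi1}.
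\end{proof}

The next two lemmata use that the functions $(2^{|\alpha|}/(\gamma^{2|\alpha|}\alpha!))^{1/2}x^\alpha e^{-|x|^2/\gamma^2}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H_\gamma$, see \citet[Section~4.4]{StCh08}. The first of them is well known, see \citet{Ku11} for a sharper form.

\begin{lemma}[Entropy on a patch]\label{lem:entropy}
On a set of diameter at most $4\gamma$, the functions with $\|f\|_{H_\gamma}\le n^{\sigma/2}$ are covered by $\exp(C\ell^{d+1})$ balls of radius $1/n$ in the supremum norm.
\end{lemma}

\begin{proof}
By translation and scaling let $\gamma=1$ and $|x|\le4$. By the Cauchy--Schwarz inequality, the basis functions of degree larger than $m$ contribute at most $\|f\|(\sum_{j>m}32^j/j!)^{1/2}$ to $|f(x)|$. This is at most $1/(2n)$ for some $m\le C\ell$. The remaining coefficients lie in a Euclidean ball of radius $n^{\sigma/2}$ and dimension at most $(m+1)^d$. We cover this ball with accuracy $1/(2n)$ and use $\|f\|_\infty\le\|f\|_{H_\gamma}$.
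\end{proof}

\begin{lemma}[Interpolation at separated points]\label{lem:cardinal}
Let $0<H\le R$ and $\gamma>0$. Put $U:=2\pi^2\gamma^2/H^2$, $m:=\min\{\lceil4R/H\rceil,\lceil U\rceil\}$ and $\theta:=\max\{1,U/m\}$. Let $Z\subset[-R,R]$ be $H$-separated with $0\in Z$. Then the Gaussian RKHS of width $\gamma$ over $\R$ contains a function $u$ with $u(0)=1$, $u=0$ on $Z\setminus\{0\}$, and $\|u\|^2\le(e\theta)^m$.
\end{lemma}

\begin{proof}
Let $u(x):=e^{-x^2/\gamma^2}\prod_{z\in Z\setminus\{0\}}(1-x^2/z^2)$. The product is a polynomial $\sum_jb_jx^j$ of degree at most $4R/H$. The $i$-th smallest of the numbers $|z|$, $z\neq0$, is at least $iH/2$. Comparing coefficients with
\[
\prod_{i\ge1}\Bigl(1+\frac{4x^2}{i^2H^2}\Bigr)=\frac{\sinh(2\pi x/H)}{2\pi x/H}
\]
gives $|b_j|\le(2\pi/H)^j/j!$. Hence
\[
\|u\|^2=\sum_jb_j^2\,\frac{\gamma^{2j}j!}{2^j}\le\sum_{j\le4R/H}\frac{U^j}{j!}.
\]
If $m=\lceil U\rceil$, the sum is at most $e^m$. Otherwise $m\ge4R/H$, and the sum is at most $\theta^me^{U/\theta}\le(e\theta)^m$.
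\end{proof}

\begin{lemma}[Many zeros]\label{lem:zeros}
If $f\in H_\gamma$ has $j$ distinct zeros on a segment of length $l$ parallel to the first axis, then $|f|^2\le\|f\|_{H_\gamma}^2(4el^2/(j\gamma^2))^j$ on this segment.
\end{lemma}

\begin{proof}
The remainder formula of polynomial interpolation gives $|f|\le\|\partial_1^jf\|_\infty l^j/j!$ on the segment. By the reproducing property for derivatives, see \citet[Corollary~4.36]{StCh08},
\[
|\partial_1^jf(x)|^2\le\|f\|^2\,\partial_{x_1}^j\partial_{x_1'}^jk_\gamma(x,x')\big|_{x'=x}=\|f\|^2\frac{(2j)!}{j!\,\gamma^{2j}}\le\|f\|^2\frac{4^jj!}{\gamma^{2j}}.
\]
It remains to use $j!\ge(j/e)^j$.
\end{proof}

\begin{lemma}[Majority vote]\label{lem:vote}
Let $b$ be an atom of mass $N/n$ with $2\eta(b)-1=\e\in(0,1/2]$ and $1\le N\le\e^{-2}$. Then $P^n(S_b<0)\ge1/200$ and $\E|S_b|\le2\sqrt N$.
\end{lemma}

\begin{proof}
Let $P_0$ arise from $P$ by setting $\eta(b)=1/2$. A nonempty sum of fair signs is negative with probability at least $1/4$. Hence $P_0^n(S_b<0)\ge(1-e^{-1})/4$. Moreover,
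\[
\int\Bigl(\frac{dP_0^n}{dP^n}\Bigr)^2dP^n=\Bigl(1+\frac Nn\cdot\frac{\e^2}{1-\e^2}\Bigr)^n\le e^{4/3}.
\]
The Cauchy--Schwarz inequality gives $P^n(S_b<0)\ge e^{-4/3}(1-e^{-1})^2/16>1/200$. Finally, $S_b$ has mean $N\e\le\sqrt N$ and variance at most $N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{AuTs07}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35:608--633, 2007.

\bibitem[Binev et~al.(2014)]{BiCoDaDe14}
P.~Binev, A.~Cohen, W.~Dahmen, and R.~DeVore. Classification algorithms using adaptive partitioning. \emph{Ann. Statist.}, 42:2141--2163, 2014.

\bibitem[Blaschzyk and Steinwart(2018)]{BlSt18}
I.~Blaschzyk and I.~Steinwart. Improved classification rates under refined margin conditions. \emph{Electron. J. Stat.}, 12:793--823, 2018.

\bibitem[Blaschzyk and Steinwart(2019)]{BlSt19}
I.~Blaschzyk and I.~Steinwart. Improved classification rates for localized SVMs. arXiv:1905.01502, 2019. Journal version: \emph{J. Mach. Learn. Res.}, 23(165):1--59, 2022.

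\bibitem[Devroye and Krzy\.zak(1989)]{DeKr89}
L.~Devroye and A.~Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference}, 23:71--82, 1989.

\bibitem[Garc\'ia and Petersen(2025)]{GaPe25}
J.~Garc\'ia and P.~Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.

\bibitem[Hamm and Steinwart(2021)]{HaSt21}
T.~Hamm and I.~Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.}, 49, 2021. arXiv:2003.06202.

\bibitem[Hamm and Steinwart(2022)]{HaSt22}
T.~Hamm and I.~Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. \emph{SIAM J. Math. Data Sci.}, 4, 2022. arXiv:2107.07750.

\bibitem[Kim et~al.(2021)]{KiOhKi21}
Y.~Kim, I.~Ohn, and D.~Kim. Fast convergence rates of deep neural networks for classification. \emph{Neural Networks}, 138:179--197, 2021.

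\bibitem[K\"ohler(2024)]{Ko24}
H.~K\"ohler. $L_p$- and risk consistency of localized SVMs. \emph{Neurocomputing}, 598:128060, 2024.

\bibitem[K\"uhn(2011)]{Ku11}
T.~K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity}, 27:489--499, 2011.

\bibitem[Mammen and Tsybakov(1999)]{MaTs99}
E.~Mammen and A.~B. Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 27:1808--1829, 1999.

\bibitem[Meister and Steinwart(2016)]{MeSt16}
M.~Meister and I.~Steinwart. Optimal learning rates for localized SVMs. \emph{J. Mach. Learn. Res.}, 17(194):1--44, 2016.

\bibitem[Scott and Nowak(2006)]{ScNo06}
C.~Scott and R.~D. Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory}, 52:1335--1353, 2006.

\bibitem[Steinwart and Christmann(2008)]{StCh08}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, New York, 2008.

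\bibitem[Steinwart and Scovel(2007)]{StSc07}
I.~Steinwart and C.~Scovel. Fast rates for support vector machines using Gaussian kernels. \emph{Ann. Statist.}, 35:575--607, 2007.

\bibitem[Thomann et~al.(2017)]{ThBlMeSt17}
P.~Thomann, I.~Blaschzyk, M.~Meister, and I.~Steinwart. Spatial decompositions for large scale SVMs. In \emph{Proceedings of AISTATS}, 2017.

\end{thebibliography}

\end{document}
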